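\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
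\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\title{Convergence of SGD with Clipped Error Feedback:\\
A Correction and a One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DiceSGD (Zhang, Bu, Wu and Hong, 2024) uses clipped error feedback to remove the bias of gradient clipping. Its main theorem is an explicit $\cO(1/\sqrt T)$ bound on the squared gradient norm for smooth non-convex losses. That theorem cannot be proved as printed, because it is false: on a one-dimensional problem meeting all its hypotheses, the algorithm does not converge. We correct the statement and prove it by summing a single one-step inequality. The algorithm, the stepsize and the right-hand side of the bound, constant included, are unchanged. We add one condition on the clipping thresholds, which is automatic when the batch size is at most the square root of the dataset size, and we truncate the gradient norm at a fixed fraction of the feedback threshold $C_2$. If the gradient is bounded by $G$, the truncation can be removed at the cost of a factor $\max\{1,49G^2/C_2^2\}$. Examples show that both changes are necessary in the worst case, up to absolute constants.
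\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent{\bf Background.}
Differentially private (DP) SGD clips each per-sample gradient and then adds Gaussian noise \citep{abadi}. Clipping changes the mean of the update, and the resulting error persists however long the algorithm runs \citep{chen,koloskova}. \citet{zhang} proposed DiceSGD as a remedy. It stores the part of the gradient lost to clipping in an error vector $\be^t$, and adds a clipped copy of $\be^t$ to each update. Their main result, Theorem~3.6, asserts that a weighted average of $\norm{\nabla f(\bx^t)}^2$ decays like $1/\sqrt T$, with a constant that does not involve the size of the gradients.

\medskip\noindent{\bf Challenges.}
The usual analysis of error feedback (EF) first shows that $\be^t$ stays bounded. In DiceSGD only a bounded amount of error is released per step, so $\be^t$ can grow for a long time and then drive the iterate past a minimizer. \citet{zhang} handle this by unrolling a recursion for $\lin{\nabla f(\bx^t),\be^t}$ over the whole history. This produces nested sums of products of random clipping factors, followed by a case analysis around the last unclipped step. The other analysis of DiceSGD known to us, by \citet{li}, takes boundedness of $\E\norm{\be^t}^2$ as an assumption.

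\medskip\noindent{\bf Our Contributions.}
We give a proof that examines one step at a time and needs no bound on $\be^t$.
\begin{itemize}[leftmargin=*,nosep]
\item We show that the published statement fails in two ways (Proposition~\ref{prop:false}). Its bound can be too small by an arbitrarily large factor, and with large batches DiceSGD can oscillate forever. What we prove is therefore a corrected theorem, not the printed one.
\item We prove the corrected theorem (Theorem~\ref{thm:main}) with one explicit potential function. The key lemma takes about a page and uses only smoothness and the fact that clipping is a projection.
\item The theorem does not assume bounded gradients. It holds for the plain average of the gradients' squared truncated norms, and a few more lines give the weighted average of \citet{zhang}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and assumptions}

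\paragraph{Problem formulation}
The objective is $f(\bx)=\frac1N\sum_{i=1}^N f(\bx;\xi_i)$ on $\R^d$. We write $\clip(\be,r)=\min\{1,r/\norm{\be}\}\,\be$ for the projection of $\be$ onto the ball of radius $r$. The Huber function is
\begin{equation}\label{eq:huber}
h_r(\be)=\max_{\norm{\bz}\le r}\Big\{\lin{\bz,\be}-\tfrac12\norm{\bz}^2\Big\}.
\end{equation}
It is convex and satisfies $0\le h_r(\be)\le r\norm{\be}$. The maximizer in \eqref{eq:huber} is $\clip(\be,r)=\nabla h_r(\be)$.

\begin{assumption}[Lower bound]\label{as:lower}
$f\ge f^\star$ for some $f^\star\in\R$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla f$ is $L$-Lipschitz, with $L>0$.
\end{assumption}
\begin{assumption}[Variance]\label{as:var}
$\frac1N\sum_{i=1}^N\norm{\nabla f(\bx;\xi_i)-\nabla f(\bx)}^2\le\sigma^2/N$ for all $\bx$.
\end{assumption}

These are the assumptions of \citet{zhang}, in their normalization. They also require $G:=\sup_{\bx}\norm{\nabla f(\bx)}$ to be finite, whereas we allow $G=\infty$. We put $\Delta=f(\bx^0)-f^\star$ and exclude the trivial case $\Delta=0$.

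\subsection{DiceSGD algorithm}\label{sec:dice}

The algorithm starts from $\bx^0$ and $\be^0=0$. At step $t$ it draws a uniformly random set $\cB^t$ of $B$ indices and a noise vector $\bw^t\sim\mathcal N(0,\sigma_1^2\mathbf I)$, independently of each other and of the past. It then computes
\begin{equation}\label{eq:alg}
\begin{gathered}
\bg^t=\frac1B\sum_{i\in\cB^t}\nabla f(\bx^t;\xi_i),\qquad
\bc^t=\frac1B\sum_{i\in\cB^t}\clip(\nabla f(\bx^t;\xi_i),C_1),\qquad
\bu^t=\clip(\be^t,C_2),\\
\bv^t=\bc^t+\bu^t,\qquad
\bx^{t+1}=\bx^t-\eta(\bv^t+\bw^t),\qquad
\be^{t+1}=\be^t+\bg^t-\bv^t .
\end{gathered}
\end{equation}
For a run of $T$ steps, \citet{zhang} prescribe
\begin{equation}\label{eq:params}
C_2\ge 3C_1+\frac{\sigma}{B}>0,\qquad
\eta=\sqrt{\frac{2\Delta}{TLK}},\qquad\text{where } K=2C_1^2+3C_2^2+d\sigma_1^2 .
\end{equation}
Their Theorem~3.6 claims that, under Assumptions \ref{as:lower}--\ref{as:var} and $G<\infty$,
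\begin{equation}\label{eq:claim}
\E\left[\frac{\sum_{t<T}A_t\norm{\nabla f(\bx^t)}^2}{\sum_{t<T}A_t}\right]\le
\cE_T:=2\sqrt{\frac{2L\Delta K}{T}} .
\end{equation}
The weights, in the closed form derived in their Appendix~A.1, are
\[
A_t=1-\prod_{\tau=t+1}^{T-1}(1-\alpha_\tau),\qquad \alpha_\tau=\min\{1,C_2/\norm{\be^\tau}\}.
\]
They are non-increasing in $t$, and their sum is positive when $T\ge2$. We will use the identities $\cE_T=2L\eta K=4\Delta/(\eta T)$.

\paragraph{Two obstructions}
The following examples determine what a correct version of \eqref{eq:claim} can say. They are proved in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:false}
Let $d=L=C_2=1$ and $\sigma_1=0$. In each case below there is a problem with $B=N$ and $\sup|f'|=G$, satisfying Assumptions \ref{as:lower}--\ref{as:var} and \eqref{eq:params}, for which the stated bound holds for all $T\ge27G^2$. Here $W$ is any average of $f'(x^0)^2,\dots,f'(x^{T-1})^2$ with non-increasing non-negative weights.
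\begin{enumerate}[label=(\alph*),nosep]
\item For $G\ge3$ and $C_1=1/G$, a problem with $\sigma=0$ and $W\ge \frac{G^2}{40}\,\cE_T$.
\item For $0<C_1<1/3$ and $G\ge9/C_1$, a problem with $W\ge G^2/2$.
\end{enumerate}
\end{proposition}

Part (a) contradicts \eqref{eq:claim} once $G\ge7$, and part (b) rules out any rate of convergence. The runs are deterministic, so the placement of the expectation in \eqref{eq:claim} is immaterial. For fixed $T$ both sides of \eqref{eq:claim} are continuous in $\sigma_1$, so the violations persist for small $\sigma_1>0$.

One gap in the published argument is in the unrolling of the recursion for $\lin{\nabla f(\bx^t),\alpha_t\be^t}$. The smoothness error from step $\tau$ should receive the weight $\frac{\alpha_t}{\alpha_\tau}\prod_{j=\tau}^{t-1}(1-\alpha_j)$, and the factor $1/\alpha_\tau$ is omitted.

\subsection{Earlier analyses of error feedback}\label{sec:related}

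The standard tool for EF is the virtual iterate $\bx^t-\eta\be^t$ \citep{stich,karimireddy}, which comes from the perturbed iterate analysis of \citet{mania}. It is useful as long as the error is small. \citet{elesedy} bound the error of the related method U-Clip when each coordinate's threshold exceeds the mean gradient. \citet[Theorems 7 and 8]{li} obtain rates for DiceSGD, in a more general decision-dependent setting, assuming $\sup_t\E\norm{\be^t}^2\le M^2$, which they check experimentally. \citet{khirirat} and \citet{islamov} study different algorithms, which clip the correction to a running gradient estimate.

We also borrow from Hamiltonian descent \citep{maddison,williamson}. There the iterate moves along the gradient of a convex kinetic energy, and the Lyapunov function is built from the loss plus this energy. In \eqref{eq:alg} we have $\bu^t=\nabla h_{C_2}(\be^t)$, so the error plays the role of a momentum. What we add is a way to join these two known potentials.

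\section{A one-step analysis of DiceSGD}\label{sec:main}

\subsection{The potential function}

Set
\begin{equation}\label{eq:potential}
\lambda=8L\eta,\qquad R=\frac{C_2}{\lambda},\qquad
\Phi^t=f\big(\bx^t-\eta\clip(\be^t,R)\big)+\eta\lambda\, h_R(\be^t).
\end{equation}
Then $\Phi^0=f(\bx^0)$ and $\Phi^t\ge f^\star$.

The motivation is as follows. While $\norm{\be^t}\le R$, the loss is evaluated at the virtual iterate, which takes unclipped stochastic gradient steps. Beyond $R$, the potential behaves like the energy $f(\bx^t)+\eta C_2\norm{\be^t}$. To first order, the expected change of this energy is $\eta$ times the expectation of
\[
-\lin{\nabla f(\bx^t),\bc^t+\bu^t}+\lin{\bu^t,\nabla f(\bx^t)-\bv^t}
=-\lin{\nabla f(\bx^t),\bc^t}-\lin{\bu^t,\bv^t}.
\]
The term $\lin{\nabla f(\bx^t),\bu^t}$, which \citet{zhang} estimate by unrolling, cancels. Moreover $\lin{\bu^t,\bv^t}\ge\frac23C_2^2$. So the energy falls unless the clipped gradient $\bc^t$ points steeply uphill, as it does in Proposition~\ref{prop:false}(b).

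\subsection{Theoretical analysis}

We exclude that behavior by requiring
\begin{equation}\label{eq:extra}
C_2^2\ \ge\ 12\,C_1\min\big\{G,\ \sigma/\sqrt N\big\}.
\end{equation}
If $B\le\sqrt N$, this already follows from \eqref{eq:params}, because $(3C_1+\sigma/B)^2\ge12C_1\sigma/B$. It also follows from \eqref{eq:params} if $G\le C_2/4$. In any case it can be met by lowering $C_1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:lower}--\ref{as:var} hold, let $\sigma_1\ge0$ be arbitrary, and run DiceSGD with parameters satisfying \eqref{eq:params} and \eqref{eq:extra}. Put $q_t=\min\{\norm{\nabla f(\bx^t)},C_2/7\}$. Then, for every $T\ge1$,
\begin{equation}\label{eq:uniform}
\frac1T\sum_{t<T}\E[q_t^2]\ \le\ \cE_T=2\sqrt{\frac{2L(f(\bx^0)-f^\star)(2C_1^2+3C_2^2+d\sigma_1^2)}{T}} .
\end{equation}
If $T\ge2$ and $L\eta T\ge3/2$, then also
\begin{equation}\label{eq:weighted}
\E\left[\frac{\sum_{t<T}A_tq_t^2}{\sum_{t<T}A_t}\right]\le\cE_T .
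\end{equation}
\end{theorem}

When $L\eta T<3/2$ we have $\cE_T>2L\Delta\ge\norm{\nabla f(\bx^0)}^2$. So the restriction on $L\eta T$ omits only runs whose starting point already meets the target.

\medskip\noindent{\bf Proof sketch of Theorem~\ref{thm:main}} (the full proof is in Appendix~\ref{app:proof}):
\begin{enumerate}[leftmargin=*,nosep]
\item Expand the two terms of $\Phi^t$ over one step. Up to the DP noise term, the change is bounded by a convex combination of a virtual-iterate part and an energy part. The weight $m_t$ of the latter grows with $\norm{\be^t}$ and equals $1$ beyond $R$.
\item Up to errors of order $L\eta C_2^2$, the energy part gains $m_tC_2^2/49$ and the virtual-iterate part gains $(1-m_t)q_t^2$.
\item The two gains add up to at least $q_t^2$. Sum over $t$.
\end{enumerate}
\medskip

Since $\norm{\nabla f(\bx^t)}\le\max\{1,7G/C_2\}\,q_t$, the truncation is easily removed.

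\begin{corollary}\label{cor:main}
If also $G<\infty$, both conclusions of Theorem~\ref{thm:main} hold with $\norm{\nabla f(\bx^t)}^2$ in place of $q_t^2$ and $\max\{1,49G^2/C_2^2\}\,\cE_T$ in place of $\cE_T$.
\end{corollary}

Thus DiceSGD does converge at the rate $\cO(1/\sqrt T)$, without clipping bias, under \eqref{eq:extra}. For $G\le C_2/7$, condition \eqref{eq:extra} is automatic and the weighted bound is exactly \eqref{eq:claim}. By Proposition~\ref{prop:false}(a), where \eqref{eq:extra} holds, the factor $G^2/C_2^2$ has the right order in the worst case, and the truncation level $C_2/7$ cannot be raised to $7C_2$. By part (b), the constant $12$ in \eqref{eq:extra} cannot be lowered to $1/9$. Table~\ref{tab:compare} compares the statements.

\begin{table}[ht]
\centering\small
\caption{Non-convex guarantees for DiceSGD on a fixed data distribution.}\label{tab:compare}
\smallskip
\begin{tabular}{l|lll}
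\hline
Result & Main conditions & Measure & Bound\\
\hline
\citet{zhang} & \eqref{eq:params}, $G<\infty$ & $\norm{\nabla f}^2$ & $\cE_T$ (false in general)\\
\citet{li} & $\sup_t\E\norm{\be^t}^2\le M^2$, $T$ large & $\norm{\nabla f}^2$ & $\cO(1/\sqrt T)$\\
Theorem~\ref{thm:main} & \eqref{eq:params}, \eqref{eq:extra} & $\min\{\norm{\nabla f},C_2/7\}^2$ & $\cE_T$\\
Corollary~\ref{cor:main} & \eqref{eq:params}, \eqref{eq:extra}, $G<\infty$ & $\norm{\nabla f}^2$ & $\max\{1,49G^2/C_2^2\}\,\cE_T$\\
\hline
\end{tabular}
\end{table}

\paragraph{Privacy}
Theorem~\ref{thm:main} allows $\sigma_1$ to depend on $T$, so it can be combined with any valid calibration of the noise. We make no privacy claim. In particular we do not use the calibration in Theorem~3.7 of \citet{zhang}, which is insufficient as stated (Appendix~\ref{app:privacy}).

\section{Conclusion}

Clipping the error inside the virtual iterate, and adding a Huber function of the error, reduces the convergence of DiceSGD to a one-step inequality. The published bound holds for the truncated gradient norm under one additional condition on the thresholds, and neither modification can be dropped.

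\appendix

\section{Proof of results in Section~\ref{sec:main}}\label{app:proof}

Write $\kappa=C_2^2/49$, so that $q_t^2\le\kappa$. If $\lambda>1$, then $\cE_T=\lambda K/4>\kappa$ and the theorem is trivial. We therefore assume $\lambda\le1$, that is, $R\ge C_2$.

Fix $t$ and let $\E_t$ denote expectation given the past. We drop the index $t$, mark time $t+1$ by a superscript $+$, and put $\ba=\nabla f(\bx)$ and $\bn=\bg-\ba$, so that $\E_t\bn=0$. The conditions on the thresholds enter only through the bounds
\begin{equation}\label{eq:moments}
\norm{\bc}\le\tfrac13C_2,\qquad
\E_t\norm{\bn}^2\le\tfrac12C_2^2,\qquad
\E_t\norm{\bn-\bc}^2\le\tfrac12C_2^2,\qquad
-\E_t\lin{\ba,\bc}\le\tfrac1{12}C_2^2 .
\end{equation}
The first holds because $\norm{\bc}\le C_1$. If $N=1$ then $\bn=0$, and otherwise the variance formula for sampling without replacement gives
\[
\E_t\norm{\bn}^2\le\frac{N-B}{B(N-1)}\cdot\frac{\sigma^2}{N}
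=\frac{B(N-B)}{N(N-1)}\cdot\frac{\sigma^2}{B^2}\le\frac{\sigma^2}{2B^2}.
\]
Hence $\bn$ and $\bn-\bc$ have $L^2$ norm at most $\sigma/(\sqrt2B)+C_1\le C_2/\sqrt2$. For the last bound, each $\bg_i=\nabla f(\bx;\xi_i)$ has $\lin{\bg_i,\clip(\bg_i,C_1)}\ge0$. So $-\lin{\ba,\clip(\bg_i,C_1)}\le C_1\min\{G,\norm{\bg_i-\ba}\}$; now average over $i$ and use Assumption~\ref{as:var} and \eqref{eq:extra}.

\begin{lemma}\label{le:step}
Let $m_t=\min\{1,\max\{C_2,\norm{\be^t}\}/R\}\in[\lambda,1]$. Then
\[
\frac{\E_t\Phi^{t+1}-\Phi^t}{\eta}\le-(1-m_t)q_t^2-m_t\kappa+\frac{L\eta}{2}\big(8C_2^2+d\sigma_1^2\big).
\]
\end{lemma}

\begin{proof}
Put
\[
\bz=\clip(\be,R),\qquad \bs=\bz^+-\bz,\qquad \bp=\bv+\bs,\qquad X=\E_t\lin{\ba,\bp}.
\]
The weight $m$ is chosen so that $\lambda\bz=m\bu$.

\medskip\noindent{\bf Step I: the loss.}
The point $\by=\bx-\eta\bz$ moves to $\by^+=\by-\eta(\bp+\bw)$, and $\bw$ is independent of $\bp$. We have $\norm{\nabla f(\by)-\ba}\le L\eta\norm{\bz}=\frac m8\norm{\bu}$ and $L\eta\le\frac m8$. By smoothness,
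\begin{align}
\frac{\E_tf(\by^+)-f(\by)}{\eta}-\frac{L\eta}2d\sigma_1^2
&\le-X+\frac m8\E_t\Big[\norm{\bu}\norm{\bp}+\tfrac12\norm{\bp}^2\Big]\nonumber\\
&\le-X+m\E_t\Big[\tfrac1{16}\norm{\bu}^2+\tfrac12\norm{\bp-\bn}^2+\tfrac16\norm{\bn}^2\Big],\label{eq:loss}
\end{align}
where the second line uses $\norm{\bu}\norm{\bp}\le\frac12\norm{\bu}^2+\frac12\norm{\bp}^2$ and $\norm{\bp}^2\le4\norm{\bp-\bn}^2+\frac43\norm{\bn}^2$.

\medskip\noindent{\bf Step II: the Huber term.}
Since $\bz$ and $\bz^+$ are the projections of $\be$ and $\be^+$ onto a convex set, $\lin{\be-\bz,\bs}\le0\le\lin{\be^+-\bz^+,\bs}$. Subtracting gives $\lin{\bs,\bg-\bv}\ge\norm{\bs}^2$. By \eqref{eq:huber},
\begin{align}
\lambda\big(h_R(\be^+)-h_R(\be)\big)
&=\lambda\lin{\bz,\bg-\bv}+\lambda\Big[\lin{\bs,\bg-\bv}-\tfrac12\norm{\bs}^2\Big]+\lambda\lin{\be-\bz,\bs}\nonumber\\
&\stackrel{(a)}{\le}m\Big[\lin{\bu+\bs,\bg-\bv}-\tfrac12\norm{\bs}^2\Big]\nonumber\\
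&\stackrel{(b)}{=}m\Big[\lin{\ba,\bp-\bc}+\tfrac12\norm{\bn-\bc}^2-\tfrac12\norm{\bu}^2-\tfrac12\norm{\bp-\bn}^2\Big].\label{eq:kinetic}
\end{align}
Here $(a)$ uses $\lambda\bz=m\bu$, $\lambda\le m$, and the non-negativity of the bracket in the first line. For $(b)$, write $\bg-\bv=\ba+\mathbf k$ with $\mathbf k=\bn-\bv$, note that $\bu+\bs=\bp-\bc$, and use the identity
$2\lin{\bu+\bs,\mathbf k}-\norm{\bs}^2=\norm{\bu+\mathbf k}^2-\norm{\bu}^2-\norm{\bs-\mathbf k}^2$.

Add \eqref{eq:loss} to the expectation of \eqref{eq:kinetic}. The terms $\norm{\bp-\bn}^2$ cancel, and \eqref{eq:moments} gives
\begin{align}
\frac{\E_t\Phi^+-\Phi}{\eta}-\frac{L\eta}2d\sigma_1^2
&\le-(1-m)X+m\Big[\tfrac5{12}C_2^2-\tfrac7{16}\norm{\bu}^2\Big]\nonumber\\
&\le-(1-m)X-m\kappa+\tfrac7{16}\lambda C_2^2.\label{eq:sum}
\end{align}
The last line holds because $\frac7{16}-\frac5{12}=\frac1{48}$, and because either $\norm{\bu}=C_2$ or $m=\lambda$.

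\medskip\noindent{\bf Step III: the virtual step descends.}
We claim that
\begin{equation}\label{eq:X}
(1-m)X\ge(1-m)q^2-\tfrac1{42}\lambda C_2^2.
\end{equation}
We may assume $m<1$ and $X<\kappa$. Then $\bz=\be$, so $\bp=\bz^+-(\be-\bv)=\bg-\br$, where $\br=\be^+-\bz^+$ is the overflow. We have $\lin{\br,\bz^+}=R\norm{\br}$ and $\norm{\be-\bv}\le\norm{\be-\bu}+\norm{\bc}\le mR-\frac23C_2$. With $\rho=(1-m)R+\frac23C_2$, it follows that
\[
\rho\norm{\br}\le\lin{\br,\bp}=\lin{\ba,\bp}+\lin{\bn-\bp,\bp}\le\lin{\ba,\bp}+\tfrac14\norm{\bn}^2 .
\]
So $\beta:=\E_t\norm{\br}$ satisfies $\rho\beta\le\kappa+\frac18C_2^2\le\frac16C_2^2$. In particular $\beta\le\frac14C_2$ and $(1-m)\beta\le\frac16\lambda C_2$. The function $\theta\mapsto\theta(\theta-\beta)$ is then increasing for $\theta\ge C_2/7$, and therefore
\[
X=\norm{\ba}^2-\E_t\lin{\ba,\br}\ge\norm{\ba}(\norm{\ba}-\beta)\ge q(q-\beta)\ge q^2-\tfrac17C_2\beta .
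\]
Multiplying by $1-m$ gives \eqref{eq:X}. Insert \eqref{eq:X} into \eqref{eq:sum} and use $(\frac7{16}+\frac1{42})\lambda\le\frac12\lambda=4L\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $S=\sum_{t<T}[(1-m_t)q_t^2+m_t\kappa]$. Sum Lemma~\ref{le:step} over $t$, and use $\Phi^0-\Phi^T\le\Delta$ and $8C_2^2+d\sigma_1^2\le\frac83K$:
\begin{equation}\label{eq:S}
\frac{\E S}{T}\le\frac{\Delta}{\eta T}+\frac43L\eta K=\frac14\cE_T+\frac23\cE_T=\frac{11}{12}\cE_T .
\end{equation}
Since $S\ge\sum_{t<T}q_t^2$, this proves \eqref{eq:uniform}.

For \eqref{eq:weighted}, the sum $\sum_{t<T}\alpha_t(1-A_t)=1-\prod_{t<T}(1-\alpha_t)$ is at most $1$, and $\alpha_t\ge\lambda$ whenever $m_t<1$. Hence $\sum_{t:\,m_t<1}(1-A_t)\le1/\lambda\le T/12$. Let $D=\sum_{t:\,m_t=1}(1-A_t)$. The weighted average of the $q_t^2$ is at most $\kappa$, so including the value $\kappa$ with weight $D$ cannot lower it:
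\[
\frac{\sum_tA_tq_t^2}{\sum_tA_t}\le\frac{\sum_tA_tq_t^2+\kappa D}{\sum_tA_t+D}\le\frac{S}{11T/12}.
\]
Take expectations and apply \eqref{eq:S}.\hfill$\blacksquare$

\section{Counterexamples}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:false}}

In both cases take $f=h_G$, $f^\star=0$ and $x^0=\frac{81}2G$. Then $f'(x)=\clip(x,G)$ and $\Delta=40G^2$. Since $K\ge3$ and $T\ge27G^2$, we have $\eta\le1$. Since $B=N$, we have $g^t=f'(x^t)$. We let the recursion run for all $t\ge0$.

Consider the energy $H_t=f(x^t)+\eta h_1(e^t)$, with $H_0=40G^2$. Both terms are convex, so
\begin{equation}\label{eq:H}
H_{t+1}-H_t\ge-\eta g^tv^t+\eta u^t(g^t-v^t)=-\eta(g^tc^t+u^tv^t)\ge-\eta\big(g^tc^t+\tfrac43\big).
\end{equation}
Call a time $t$ \emph{steep} if $|x^t|\ge G$, so that $f'(x^t)^2=G^2$. Put $M=\lceil8G/\eta\rceil$. Cut time into consecutive blocks: a block has length $1$ if it starts at a steep time, and length $M$ otherwise.

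\medskip\noindent{\bf Claim:} \emph{if $H_t\ge20G^2$ at the start of a block, then at least half of the block is steep.}

Suppose the starting time $t$ is not steep. Then $\eta|e^t|\ge H_t-f(x^t)\ge19G^2$. The error changes by at most $G+\frac43\le2G$ per step, hence by at most $16G^2/\eta$ within the block. So $u$ is constantly $1$ or constantly $-1$ there, and $x$ moves in one direction by at least $\frac23\eta$ per step. It visits $(-G,G)$ at most $3G/\eta+1\le M/2$ times, which proves the claim.

\medskip
The first $M$ times are steep, because $x$ moves by at most $\frac43\eta$ per step. They make up for one unfinished block at the end. Consequently,
\begin{equation}\label{eq:prefix}
\frac1k\sum_{t<k}f'(x^t)^2\ge\frac{G^2}2
\quad\text{if every block starting before time $k$ starts with $H\ge20G^2$.}
\end{equation}
By summation by parts, $W$ is a convex combination of these averages over $1\le k\le T$. It suffices to bound each of them.

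\medskip\noindent{\bf Part (a).}
Take $N=1$ and $\sigma=0$. Then $g^tc^t\le GC_1=1$, and \eqref{eq:H} gives $H_t\ge20G^2$ for $t\le8G^2/\eta$. So \eqref{eq:prefix} applies to every $k\le\lceil8G^2/\eta\rceil$, and for larger $k\le T$ the average is at least $4G^4/(\eta T)=G^2\cE_T/40$. This is the smaller of the two bounds, since $\cE_T=2\eta K<20$.

\medskip\noindent{\bf Part (b).}
We use skewed per-sample gradients, the source of clipping bias studied by \citet{chen}. Let $N\ge8G^2/(1-3C_1)^2$ be a multiple of $3$. Let $f(x;\xi)=\xi f(x)$, with one third of the samples equal to $5$ and the rest equal to $-1$. The samples have mean $1$ and variance $8$. So Assumption~\ref{as:var} holds with $\sigma=G\sqrt{8N}$, and $3C_1+\sigma/B\le1=C_2$.

When $|g^t|\ge C_1$, every clipped gradient has magnitude $C_1$, and $g^tc^t=-C_1|g^t|/3$. Thus $g^tc^t\le-3$ at steep times, and $g^tc^t\le C_1^2\le\frac19$ at all times. By \eqref{eq:H}, the energy gains at least $\frac{15}9\eta$ at a steep time and loses at most $\frac{13}9\eta$ at any other. By the claim and induction, every block starts with $H\ge40G^2$. So \eqref{eq:prefix} applies to every $k$.\hfill$\blacksquare$

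\subsection{The published noise calibration}\label{app:privacy}

Theorem~3.7 of \citet{zhang} asserts $(\epsilon,\delta)$-DP under Assumption~\ref{as:var} and $G<\infty$, provided that $0<C_1\le C_2\le C/B$, $B\le N/5$ and $\sigma_1^2\ge32T\tilde G\log(1/\delta)/(N\epsilon)^2$. Their constant satisfies $\tilde G\le C_1^2+2C^2$.

Fix $\epsilon,\eta>0$ and $\delta\in(0,1)$. Take $f(x;\xi)=\xi x$, $B=C=C_1=C_2=1$, $T=N^2$ and $\sigma_1^2=96\log(1/\delta)/\epsilon^2$, which meet these conditions for $N\ge5$. The released iterates determine
\[
Y=\frac{x^0-x^T}{\eta T}=\frac1T\sum_{t<T}v^t+\frac1T\sum_{t<T}w^t,
\]
and the last term has variance $\sigma_1^2/N^2$. If all samples are $0$, then $v^t=0$ throughout, so $\Pr[Y>\frac14]\to0$ as $N\to\infty$. Now replace one sample by $T+1$. When it is first drawn, the error jumps to $T$, and afterwards it falls by at most $1$ per step. So $v^t=0$ before that draw and $v^t\ge1$ from then on. The draw occurs in the first half of the run with probability tending to $1$, and hence $\Pr[Y>\frac14]\to1$. For large $N$ this contradicts $(\epsilon,\delta)$-DP.

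\end{document}
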